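\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The Fourier Transform of Functions on High Dimensional Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs a Fourier basis for high dimensional expanders.
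The basis is exactly orthonormal, satisfies the restriction identity of the hypercube exactly, and specializes to the known bases for the hypercube and the slice.
On a $k$-partite complex with local expansion $\gamma$, it diagonalizes the Laplacian up to relative error $O(k\gamma)$ and every conditional expectation up to error $O(k^{3/2}\gamma)$.
The exponent $3/2$ is optimal, whereas earlier decompositions of this kind lose factors exponential in $k$.
As applications, we prove an invariance principle, a Majority is Stablest theorem and a Goldreich-Levin theorem for high dimensional expanders.
\end{abstract}

\section{Introduction}

Much of the analysis of Boolean functions rests on a single orthonormal basis.
The characters of the hypercube diagonalize the Laplacian, the noise operator and every conditional expectation at once, and they behave well under restrictions.
The Efron-Stein decomposition does the same for any product distribution.
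We refer to~\cite{O14} for both.

For the slice of the hypercube, Srinivasan~\cite{S11} and Filmus~\cite{F16} found an explicit orthogonal basis of eigenvectors of the Johnson graph.
It has been used to prove Friedgut's theorem~\cite{F16} and invariance principles~\cite{FKMW18, FM19} on the slice.
Rao~\cite{R21} showed that it satisfies the same restriction identity as the characters, and deduced a Goldreich-Levin theorem.
He asked whether it can serve as a model for a basis of approximate eigenvectors on high dimensional expanders, and whether such a basis would carry theorems about the hypercube over to these sparse domains.
This paper answers both questions positively.

Several decompositions of functions on high dimensional expanders are known.
These include the decompositions by degree of~\cite{KO20, DDFH18, BHKL22} and the approximate Efron-Stein decomposition of Gur, Lifshitz and Liu~\cite{GLL22}, developed further by Hopkins~\cite{H25}.
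For faces of size $k$ and local expansion $\gamma$, their error terms depend on $k$ exponentially or in an unspecified way, and the resulting theorems typically assume $\gamma \leq 2^{-\Omega(k)}$.
Recent work under weaker assumptions does without a basis.
Hopkins~\cite{H26} proves KKL-type theorems by a local-to-global method.
Chandrasekaran, Gaitonde, Moitra and Vasilyan~\cite{CGMV26} use localization to compare the spectra of high-temperature binary spin systems with that of the hypercube, up to constant factors.

We work with a weighted $k$-partite complex, that is, a distribution $\mu$ with finite support $X \subseteq \Omega_1 \times \cdots \times \Omega_k$.
For $T \subseteq [k]$, let $\J_T \subseteq L^2(\mu)$ be the space of functions of $x_T$, and let $E_T f = \E[f \mid x_T]$ be the orthogonal projection onto it.
Thus $P_j = E_{[k] \setminus \{j\}}$ resamples coordinate $j$.
The Laplacian, the total influence and the noise operator are
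\[
L = \sum_{j=1}^k (I - P_j), \qquad \Inf(f) = \langle f, Lf \rangle, \qquad N_\rho = \sum_{T \subseteq [k]} \rho^{|T|}(1-\rho)^{k-|T|} E_T .
\]
The down-up walk, which plays the role of the Johnson graph, is $I - L/k$.

Fixing all coordinates except $i$ and $j$ leaves a weighted bipartite graph on the values of $x_i$ and $x_j$.
Let $\gamma_{ij}$ be the largest second singular value of any of these graphs.
We call $\mu$ a \emph{$\delta$-expander} if
\begin{equation}\label{eq:expander}
\sum_{j \neq i} \gamma_{ij} \leq \delta \quad \text{for all } i, \qquad \text{and} \qquad \bigcap_{j \notin T} \J_{[k] \setminus \{j\}} = \J_T \quad \text{for all } T.
\end{equation}
The second condition says only that the down-up walk is connected in every link.
There are three main examples.
\begin{itemize}
\item A \emph{$\gamma$-product}~\cite{GLL22} is a distribution in which any two coordinates form a graph with second singular value at most $\gamma < 1$, after any set of other coordinates is fixed.
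It is a $(k-1)\gamma$-expander, with connectivity following from $\J_{T \cup \{i\}} \cap \J_{T \cup \{j\}} = \J_T$.
The ordered top faces of a two-sided $\gamma$-local spectral expander form a $\gamma$-product.
\item The partite Ramanujan complexes of~\cite{LSV05} over $\mathbb{F}_q$ are $2/\sqrt{q}$-expanders for every $k \geq 3$.
For each $i$, two values of $j$ give incidence graphs of projective planes, and the others give complete bipartite graphs.
\item An Ising model with arbitrary external fields is a $\delta$-expander if the absolute values of the couplings at each site sum to at most $\delta$.
\end{itemize}

The basis is defined in the same way for every $\mu$.
Order the subsets of $[k]$ lexicographically, so that $S' < S$ if the least element of the symmetric difference belongs to $S$.

\begin{definition}\label{def:basis}
Let $V_{<S} = \sum_{S' < S} \J_{S'}$, and let $H_S$ be the orthogonal complement of $V_{<S}$ in $V_{<S} + \J_S$.
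Write $f^{=S}$ for the orthogonal projection of $f$ onto $H_S$.
\end{definition}

Concretely, list the indicators of the faces $\{x_S = a\}$ in increasing order of $S$, apply the Gram-Schmidt process, and discard the zero vectors.
This gives an orthonormal basis of $L^2(\mu)$, and the vectors that come from $S$ span $H_S$.
Our main result is that this basis nearly diagonalizes all of the operators above, with constants that do not depend on $k$, the alphabets or the weights.

\begin{theorem}\label{thm:main}
Let $\mu$ be a $\delta$-expander with $\delta \leq 1/10$.
Then for all $f \in L^2(\mu)$, all $S, T \subseteq [k]$ and all $0 \leq \rho < 1$:
\begin{enumerate}
\item[(a)] if $f \in H_S$, then $\big\|Lf - |S| f\big\| \leq 3\delta |S| \, \|f\|$;
\item[(b)] $(1-3\delta)^2 \sum_S |S| \, \|f^{=S}\|^2 \leq \Inf(f) \leq (1+3\delta)^2 \sum_S |S| \, \|f^{=S}\|^2$;
\item[(c)] $\big\|N_\rho f - \sum_S \rho^{|S|} f^{=S}\big\| \leq 8\delta \sqrt{\rho/(1-\rho)} \, \|f\|$;
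\item[(d)] $\big\|E_T f - \sum_{S \subseteq T} f^{=S}\big\| \leq 5\delta \sqrt{|T|} \, \|f\|$;
\item[(e)] $\dim H_S = \sum_{T \subseteq S} (-1)^{|S \setminus T|} \dim \J_T$.
\end{enumerate}
\end{theorem}

The theorem applies to $\gamma$-products once $\gamma \leq 1/(10k)$, and to Ramanujan complexes of every dimension over one fixed field.
The range of $\delta$ is optimal up to a constant.
For any $\delta > 1$, the Curie-Weiss model is a $\delta$-expander whose Laplacian has a nonzero eigenvalue $e^{-\Omega(k)}$~\cite{DLP09}, which rules out a comparison like (b).
For $\gamma$-products the error in (d) is at most $5k^{3/2}\gamma$, and no decomposition has a better dependence on $k$.

\begin{theorem}\label{thm:lower}
Let $k$ be a multiple of $3$, and let $\gamma > 0$ be sufficiently small in terms of $k$.
There is a $\gamma$-product $\mu$ on $\{-1,1\}^k$ such that for every orthogonal decomposition of $L^2(\mu)$, with projections $(\Pi_S)_{S \subseteq [k]}$,
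\[
\max_T \Big\| E_T - \sum_{S \subseteq T} \Pi_S \Big\| \geq k^{3/2}\gamma/11 .
\]
\end{theorem}

The basis also respects restrictions, with no error at all.
Write $(i,k] = \{i+1, \ldots, k\}$.
For a value $y$ of $x_{(i,k]}$, let $\mu_y$ be the conditional distribution of $x_{[i]}$, and let $f_y \in L^2(\mu_y)$ be the restriction of $f$.

\begin{theorem}\label{thm:restrict}
For every distribution $\mu$, every $f \in L^2(\mu)$, every $i \leq k$ and every $U \subseteq [i]$,
\[
\sum_{T \subseteq (i,k]} \|f^{=U \cup T}\|^2 = \E_y \|(f_y)^{=U}\|^2 .
\]
If $\mu$ is a product distribution, the $H_S$ are the Efron-Stein spaces.
If $\mu$ is uniform on a slice of $\{0,1\}^k$, they are spanned by the basis vectors of Srinivasan and Filmus.
\end{theorem}

On the slice, this identity is the main theorem of~\cite{R21}.

Our first application is an analogue of the invariance principle of Mossel, O'Donnell and Oleszkiewicz~\cite{MOO10}.
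A function on a sparse complex is not a polynomial in independent variables, so it is not clear at first which Gaussian polynomial it should be compared with.
It turns out that a single random face supplies one.
For $x \in X$, let
\[
p_x(z) = \sum_{S \subseteq [k]} f^{=S}(x) \prod_{j \in S} z_j .
\]
We measure the effect of individual coordinates by $\Lambda(f) = \sum_j \E|f - P_j f|^3$.

\begin{theorem}\label{thm:invariance}
For all $\eps, B > 0$ there is an $\eta > 0$ such that the following holds for every $k$.
Let $\mu$ be an $\eta$-expander, and suppose that $\Inf(f) \leq B$ and $\Lambda(f) \leq \eta$.
Let $z$ be a standard Gaussian vector in $\R^k$, or uniform in $\{-1,1\}^k$.
Then for every $\psi : \R \to \R$ whose first three derivatives are bounded by $1$ in absolute value,
\[
\E_{x \sim \mu} \big| \E_z \psi(p_x(z)) - \E_\mu \psi(f) \big| \leq \eps .
\]
\end{theorem}

Let $\Gamma_\rho(\alpha)$ be the probability that two $\rho$-correlated standard Gaussians both lie in a fixed half-line of Gaussian measure $\alpha$.

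\begin{corollary}[Majority is Stablest]\label{cor:mis}
For all $0 < \rho < 1$ and $\eps > 0$ there is an $\eta > 0$ such that on every $\eta$-expander, every $f : X \to [0,1]$ with $\Lambda(N_{1/2} f) \leq \eta$ satisfies $\langle f, N_\rho f \rangle \leq \Gamma_\rho(\E f) + \eps$.
\end{corollary}

On the uniform hypercube, hypercontractivity gives $\Lambda(N_{1/2}f) \leq \max_j \|f - P_j f\|$.
The hypothesis therefore generalizes the usual assumption of small influences.

Our second application is a Goldreich-Levin theorem~\cite{GL89, KM93}.

\begin{theorem}\label{thm:gl}
Let $d \geq 1$ and $0 < \tau \leq 1$, and let $\mu$ be a $\delta$-expander with $\delta \leq \tau^2/(80 d^{3/2})$.
Suppose that one can query $f : X \to [-1,1]$ and sample from $\mu$ conditioned on any face.
Then in time $\poly(k, 2^d, 1/\tau)$ one can find, with high probability, a list of sets such that
\begin{itemize}
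\item every $S$ with $|S| \leq d$ and $\|f^{=S}\| \geq \tau$ is on the list, and
\item every $S$ on the list has $\|f^{=S}\| \geq \tau/2$.
\end{itemize}
\end{theorem}

The proofs build on several earlier ideas.
Angles between subspaces were used to obtain non-orthogonal direct sum decompositions by Dymara and Januszkiewicz~\cite{DJ02} and by Grinbaum-Reizes and Oppenheim~\cite{GO22}.
Claims~\ref{claim:poincare} and~\ref{claim:three} are due to Kassabov~\cite{K11}, and the latter is a close relative of the trickle-down theorem~\cite{O18}.
Chao, Reichardt, Sutherland and Vidick~\cite{CRSV17} showed that $k$ projections with commutators of norm at most $\gamma$ can be moved by $O(k\gamma)$ so that they commute, by treating them one at a time.
We show that the Gram-Schmidt process carries out such a procedure, and that its error on a function is controlled by the influences of that function (Claim~\ref{claim:key}).
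This is what makes our bounds free of the dimension.
The index sets of the slice basis appear in connection with the lexicographic order in~\cite{ARS02}.
The polynomial $p_x$ is Bourgain's symmetrization~\cite{B80}, which Hopkins~\cite{H25} brought to $2^{-\Omega(k)}$-products by a replacement argument.
For product spaces, Theorem~\ref{thm:invariance} is related to the multiplier bootstrap for $U$-statistics~\cite{DM94}.

\subsection{Future Work}

For a complex that is not partite, our basis lives on ordered faces.
All of our estimates apply to functions of unordered faces, but the components of such a function need not be symmetric.
It would be interesting to have a symmetric version.

Theorem~\ref{thm:lower} is proved only for small $\gamma$, and we do not know whether the error must be bounded below when $\gamma$ is of order $k^{-3/2}$.
Also, unlike the algorithm for the slice, Theorem~\ref{thm:gl} finds spaces rather than single vectors, and its running time is exponential in the degree.
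One might hope to remove the factor $2^d$ for bounded alphabets.

\section{Preliminaries}

All spaces of functions on $X$ are real and carry the inner product $\langle f, g \rangle = \E_\mu[fg]$.
We write $\|\cdot\|$ for the corresponding norm and operator norm, and $|\cdot|$ for the Euclidean norm of a vector of numbers.
Inequalities between such vectors are entrywise.
For subspaces $B \subseteq A$, we write $A \ominus B = A \cap B^\perp$.
The orthogonal projection onto a subspace $A$ is $P_A$.
The letter $C$ denotes an absolute constant that may change from line to line.

For subspaces $A$ and $B$, let $\cos(A,B)$ be the maximum of $|\langle a, b \rangle|$ over $a \in A \ominus (A \cap B)$ and $b \in B \ominus (A \cap B)$ of norm at most $1$.
By Jordan's lemma, the ambient space is an orthogonal sum of lines and planes that are invariant under $P_A$ and $P_B$, where in each plane $A$ and $B$ are two lines that are neither equal nor orthogonal.
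The number $\cos(A,B)$ is the largest cosine between two such lines, or $0$ if there are no planes.
In particular,
\begin{equation}\label{eq:dual}
\cos(A^\perp, B^\perp) = \cos(A,B).
\end{equation}
If $A$ and $B$ both split along an orthogonal decomposition, then $\cos(A,B)$ is the maximum of the cosines in the summands.
Splitting according to the values of the other $k-2$ coordinates shows that a $\delta$-expander has $\cos(\J_{[k] \setminus \{i\}}, \J_{[k] \setminus \{j\}}) = \gamma_{ij}$.

The first claim bounds the cost of moving one subspace so that its projection commutes with that of another.

\begin{claim}\label{claim:two}
Let $B' = (B \cap A) \oplus ((B + A) \ominus A)$.
Then for all $f$,
\[
\|(P_B - P_{B'}) f\| \leq \cos(A,B) \big( \|f - P_A f\| + \|f - P_{B'} f\| \big).
\]
\end{claim}
\begin{proof}
On the lines in Jordan's lemma, $P_{B'} = P_B$.
On each plane, $P_{B'} = I - P_A$, and $P_B - P_{B'}$ has norm at most $\cos(A,B)$.
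Since $(I - P_A) + (I - P_{B'})$ is the identity on the planes, the component of $f$ in their sum has norm at most $\|f - P_A f\| + \|f - P_{B'} f\|$.
\end{proof}

The next two claims are known~\cite{K11}.
We include short proofs.

\begin{claim}\label{claim:poincare}
Suppose that $\sum_{l \neq j} \cos(A_j, A_l) \leq \delta < 1$ for every $j$.
Then for all $f$,
\[
\dist\Big(f, \bigcap_j A_j\Big)^2 \leq \frac{1}{1-\delta} \sum_j \dist(f, A_j)^2 .
\]
\end{claim}
\begin{proof}
Let $Y_j = I - P_{A_j}$ and $Y = \sum_j Y_j$.
The vectors $Y_j u$ and $Y_l u$ have the same component in $A_j^\perp \cap A_l^\perp$.
By Eq.~\eqref{eq:dual}, it follows that $\langle Y_j u, Y_l u \rangle \geq -\cos(A_j, A_l) \|Y_j u\| \|Y_l u\|$.
Hence $\|Yu\|^2 \geq (1-\delta) \sum_j \|Y_j u\|^2 = (1-\delta) \langle u, Yu \rangle$.
So every nonzero eigenvalue of $Y$ is at least $1-\delta$, and the kernel of $Y$ is $\bigcap_j A_j$.
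\end{proof}

For a $\delta$-expander with $\delta < 1$, this gives the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\|f - E_T f\|^2 \leq \frac{1}{1-\delta} \sum_{j \notin T} \|f - P_j f\|^2 .
\end{equation}

\begin{claim}\label{claim:three}
Suppose that $\cos(A_j, A_l) \leq c_{jl} < 1$ for $1 \leq j < l \leq 3$.
Then both $\cos(A_2 \cap A_1, A_3 \cap A_1)$ and $\cos((A_2 + A_1) \ominus A_1, (A_3 + A_1) \ominus A_1)$ are at most
\[
\frac{c_{23} + c_{12} c_{13}}{\sqrt{(1 - c_{12}^2)(1 - c_{13}^2)}} .
\]
\end{claim}
\begin{proof}
We start with the second cosine.
Let $P = P_{A_1}$ and $B_j = (A_j + A_1) \ominus A_1 = (I-P)A_j$.
Let $u \in B_2$ and $v \in B_3$ be orthogonal to $B_2 \cap B_3$.
Write $u = a - Pa$ with $a \in A_2 \ominus (A_1 \cap A_2)$.
Then $\|Pa\| \leq c_{12} \|a\|$, and so $\|u\|^2 \geq (1 - c_{12}^2) \|a\|^2$.
Write $v = b - Pb$ in the same way.

Let $Z$ be the projection onto $(A_2 \cap A_3)^\perp$.
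If $w \in A_2 \cap A_3$, then $(I-P)w \in B_2 \cap B_3$, so $\langle u, w \rangle = \langle u, (I-P)w \rangle = 0$.
Thus $(I-Z)a = (I-Z)Pa$, and likewise for $b$.
It follows that
\[
\langle u, v \rangle = \langle a, b \rangle - \langle Pa, Pb \rangle = \langle Za, Zb \rangle - \langle ZPa, ZPb \rangle .
\]
This is at most $(c_{23} + c_{12}c_{13}) \|a\| \|b\|$ in absolute value, as desired.

For the first cosine, note that the complement of $A_j \cap A_1$ in $A_1$ is $(A_j^\perp + A_1^\perp) \ominus A_1^\perp$.
Now apply the bound just proved to the spaces $A_j^\perp$, and use Eq.~\eqref{eq:dual}.
\end{proof}

\section{An orthonormal basis of approximate eigenvectors}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:lower}.
The Gram-Schmidt process has $2^k$ stages, and following the errors through them one by one would lose an exponential factor.
We instead organize it into $k$ rounds, each of which splits every current block in two.

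For $0 \leq i \leq k$ and $U \subseteq [i]$, define the block $W_{i,U} = \bigoplus_{T \subseteq (i,k]} H_{U \cup T}$.
The sets $U \cup T$ form an interval in the lexicographic order, and $S < U$ exactly when $S \cap [i] < U$.
Therefore
\begin{equation}\label{eq:block}
W_{i,U} = \big(V_{<U} + \J_{U \cup (i,k]}\big) \ominus V_{<U}, \qquad V_{<U} = \sum_{U' \subseteq [i],\ U' < U} \J_{U' \cup (i,k]} .
\end{equation}
For $R \subseteq (i,k]$, let $A^{i,U}_R$ be the image of $\J_{U \cup ((i,k] \setminus R)}$ under the projection onto $W_{i,U}$.
We write $A_j^{i,U}$ when $R = \{j\}$, and note that $A^{i,U}_\emptyset = W_{i,U}$.

Fix $i \geq 1$ and $U \subseteq [i-1]$, and abbreviate $A_R = A_R^{i-1,U}$.
By Eq.~\eqref{eq:block}, round $i$ splits the block $W_{i-1,U}$ into
\[
W_{i,U} = A_i \qquad \text{and} \qquad W_{i, U \cup \{i\}} = W_{i-1,U} \ominus A_i .
\]
One can project onto either part by first projecting onto $W_{i-1,U}$.
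Thus, for $R \subseteq (i,k]$,
\begin{equation}\label{eq:step}
A_R^{i,U} = A_{R \cup \{i\}} \qquad \text{and} \qquad A_R^{i, U \cup \{i\}} = (A_R + A_i) \ominus A_i .
\end{equation}
Everything so far holds for every $\mu$.
In the next two subsections, $\mu$ is a $\delta$-expander with $\delta \leq 1/10$.

\subsection{A bound on the angles in every block}

We track the angles by Gaussian elimination.
Let $M^{(0)}$ be the $k \times k$ matrix with diagonal entries $1$ and off-diagonal entries $-\gamma_{jl}$.
For $j, l > i$, let
\[
M^{(i)}_{jl} = M^{(i-1)}_{jl} - \frac{M^{(i-1)}_{ji} M^{(i-1)}_{il}}{M^{(i-1)}_{ii}} \quad (i \geq 1), \qquad\qquad c^{(i)}_{jl} = \frac{|M^{(i)}_{jl}|}{\sqrt{M^{(i)}_{jj} M^{(i)}_{ll}}} \quad (i \geq 0).
\]
Writing $c = c^{(i-1)}$, these definitions give, for $j \neq l$,
\begin{equation}\label{eq:cosrec}
c^{(i)}_{jl} = \frac{c_{jl} + c_{ij} c_{il}}{\sqrt{(1 - c_{ij}^2)(1 - c_{il}^2)}} .
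\end{equation}
For $i < j$ let $g_{ij} = c^{(i-1)}_{ij}$, and let $\beta = \delta/(1-\delta)^2$.

\begin{claim}\label{claim:matrix}
These numbers are well defined, and $\sum_{l > i,\, l \neq j} c^{(i)}_{jl} \leq \delta/(1-\delta)$ for all $j > i$.
Moreover, $\sum_{j > i} g_{ij} \leq \beta$ for every $i$, and $\sum_{i < j} g_{ij} \leq \beta$ for every $j$.
\end{claim}
\begin{proof}
Let $s^{(i)}_j$ be the sum of row $j$ of $M^{(i)}$.
Then
\[
s^{(i)}_j = s^{(i-1)}_j - M^{(i-1)}_{ji} \, s^{(i-1)}_i / M^{(i-1)}_{ii} .
\]
By induction on $i$, the off-diagonal entries stay nonpositive, the diagonal entries do not increase, and the row sums do not decrease.
Hence $1 - \delta \leq s^{(i)}_j \leq M^{(i)}_{jj} \leq 1$.
The off-diagonal entries of a row therefore have total absolute value at most $\delta$, which gives the first two bounds.
Round $i < j$ increases $s_j$ by at least $(1-\delta) |M^{(i-1)}_{ji}| \geq (1-\delta)^2 g_{ij}$.
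The total increase is at most $\delta$, which gives the third bound.
\end{proof}

The following claim shows that every block inherits both properties in Eq.~\eqref{eq:expander}.

\begin{claim}\label{claim:angles}
For all $0 \leq i \leq k$ and $U \subseteq [i]$:
\begin{enumerate}
\item[(i)] $A^{i,U}_R = \bigcap_{j \in R} A^{i,U}_j$ for every nonempty $R \subseteq (i,k]$;
\item[(ii)] $\cos(A^{i,U}_j, A^{i,U}_l) \leq c^{(i)}_{jl}$ for all distinct $j, l > i$.
\end{enumerate}
\end{claim}
\begin{proof}
We use induction on $i$.
The case $i = 0$ holds by the definition of a $\delta$-expander.
For the inductive step, fix $U \subseteq [i-1]$ and work inside $W_{i-1,U}$.
By Eq.~\eqref{eq:step} and the inductive hypothesis,
\begin{equation}\label{eq:subquot}
A_j^{i,U} = A_j \cap A_i \qquad \text{and} \qquad A_j^{i, U \cup \{i\}} = (A_j + A_i) \ominus A_i .
\end{equation}
So (ii) holds in both new blocks, by Claim~\ref{claim:three} and Eq.~\eqref{eq:cosrec}.
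In the first new block, (i) holds because $A_{R \cup \{i\}} = \bigcap_{j \in R} (A_j \cap A_i)$.

In the second new block, we must show that
\[
(A_R + A_i) \ominus A_i = \bigcap_{j \in R} \big( (A_j + A_i) \ominus A_i \big).
\]
The left side is contained in the right side.
Let $f$ lie in the right side and be orthogonal to the left side.
Then $f$ is orthogonal to $A_i$, and hence to $A_R$.
For each $j \in R$, the vector $f$ lies in $A_i^\perp$ and in $A_i + A_j = (A_i^\perp \cap A_j^\perp)^\perp$.
By Eq.~\eqref{eq:dual}, its projection onto $A_j^\perp$ has norm at most $g_{ij} \|f\|$.
Since $\delta/(1-\delta) \leq 1/9$, Claims~\ref{claim:poincare} and~\ref{claim:matrix} give
\[
\|f\|^2 = \dist\Big(f, \bigcap_{j \in R} A_j\Big)^2 \leq \frac{9}{8} \sum_{j \in R} g_{ij}^2 \|f\|^2 \leq \frac{1}{72} \|f\|^2 .
\]
Thus $f = 0$.
\end{proof}

\subsection{A comparison with commuting projections}

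Let $Q_j f = \sum_{S \not\ni j} f^{=S}$.
These projections commute, and they are the diagonal counterparts of the $P_j$.
Define the vector $b(f) \in \R^k$ by $b_j(f) = \|f - Q_j f\|$, and let
\[
\Inf_0(f) = |b(f)|^2 = \sum_S |S| \, \|f^{=S}\|^2 .
\]
The following is the central estimate of the paper.

\begin{claim}\label{claim:key}
There is a nonnegative $k \times k$ matrix $K$, with all row and column sums at most $3\delta$, such that for all $f$ and $j$,
\[
\|(P_j - Q_j) f\| \leq (K b(f))_j .
\]
In particular $\|K\| \leq 3\delta$, and $\sum_j \|(P_j - Q_j) f\|^2 \leq 9\delta^2 \Inf_0(f)$.
\end{claim}
\begin{proof}
For $0 \leq i < j$, let $P_j^{(i)}$ be the projection onto $\bigoplus_{U \subseteq [i]} A_j^{i,U}$.
Then $P_j^{(0)} = P_j$.
Also $P_j^{(j-1)} = Q_j$, because $A_j^{j-1,U} = W_{j,U}$.
By Eq.~\eqref{eq:subquot}, if $A$ is the range of $Q_i = P_i^{(i-1)}$ and $B$ is the range of $P_j^{(i-1)}$, then the range of $P_j^{(i)}$ is the space $B'$ of Claim~\ref{claim:two}.
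By Claim~\ref{claim:angles}, $\cos(A,B) \leq g_{ij}$.

Let $b = b(f)$ and $e_j = \sum_{i=1}^{j-1} \|(P_j^{(i-1)} - P_j^{(i)}) f\|$.
By the triangle inequality, $\|(P_j - Q_j) f\| \leq e_j$, and $\|f - P_j^{(i)} f\| \leq b_j + e_j$ for every $i < j$.
Claims~\ref{claim:two} and~\ref{claim:matrix} now give
\[
e_j \leq \sum_{i<j} g_{ij} (b_i + b_j + e_j) \leq \sum_{i<j} g_{ij} b_i + \beta b_j + \beta e_j .
\]
So we can take $K_{ji} = g_{ij}/(1-\beta)$ for $i < j$, $K_{jj} = \beta/(1-\beta)$, and $K_{ji} = 0$ for $i > j$.
The row and column sums are at most $2\beta/(1-\beta) \leq 3\delta$, and the bound on $\|K\|$ follows from Schur's test.
\end{proof}

We name two more diagonal operators.
For $T \subseteq [k]$ and $z \in \R^k$, let
\[
F_T f = \sum_{S \subseteq T} f^{=S} \qquad \text{and} \qquad D_z f = \sum_S f^{=S} \prod_{j \in S} z_j .
\]
We write $D_\rho$ when all coordinates of $z$ equal $\rho$.

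\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a)} If $f \in H_S$, then $b(f)$ is $\|f\|$ times the indicator vector of $S$, and $Lf - |S|f = \sum_j (Q_j - P_j) f$.
Now use the bound on the column sums of $K$.

\textbf{(b)} The vector $(\|f - P_j f\|)_j$ has length $\sqrt{\Inf(f)}$.
By Claim~\ref{claim:key}, it is within distance $3\delta |b(f)|$ of $b(f)$.

\textbf{(d)} If $u = F_T u$, then $u - P_j u = (Q_j - P_j) u$ for $j \notin T$.
So Eq.~\eqref{eq:poincare} and Claim~\ref{claim:key} give
\begin{equation}\label{eq:oneside}
\|u - E_T u\|^2 \leq 10 \delta^2 \Inf_0(u).
\end{equation}
If $v = E_T v$, then $v - Q_j v = (P_j - Q_j) v$ for $j \notin T$.
So Claim~\ref{claim:key} and (b) give
\begin{equation}\label{eq:otherside}
\|v - F_T v\|^2 \leq \sum_{j \notin T} \|v - Q_j v\|^2 \leq 9\delta^2 \Inf_0(v) \leq 19 \delta^2 \Inf(v).
\end{equation}
Here $\Inf_0(u) \leq |T| \, \|u\|^2$ and $\Inf(v) \leq |T| \, \|v\|^2$.
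Thus both terms on the right side of
\begin{equation}\label{eq:split}
E_T - F_T = E_T (I - F_T) - (I - E_T) F_T
\end{equation}
have norm at most $5\delta\sqrt{|T|}$, where for the first term we pass to the adjoint.
The two terms act on orthogonal subspaces and have orthogonal ranges, so their difference obeys the same bound.

\textbf{(c)} First fix $T$, and let $u_j = (E_{T \cup \{j\}} - E_T) f$ and $u = \sum_{j \notin T} u_j$.
Then $E_T u = 0$, and $u - P_j u = u_j - P_j u_j$ for $j \notin T$.
By Eq.~\eqref{eq:poincare}, $\|u\|^2 \leq \frac{10}{9} \sum_j \|u_j\|^2$.
Since $\sum_j \|u_j\|^2 = \langle f, u \rangle \leq \|f\| \|u\|$, we get $\sum_j \|u_j\|^2 \leq \frac{10}{9} \|f\|^2$.

Now let $T$ contain each element independently with probability $\rho$, and let $\E$ denote the expectation over $T$.
The function $(I - P_j) E_T f$ vanishes for $j \notin T$, and has norm at most $\|(E_T - E_{T \setminus \{j\}}) f\|$ for $j \in T$.
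Hence
\begin{equation}\label{eq:smooth}
\E \Inf(E_T f) \leq \frac{\rho}{1-\rho} \, \E \sum_{j \notin T} \|(E_{T \cup \{j\}} - E_T) f\|^2 \leq \frac{10}{9} \cdot \frac{\rho}{1-\rho} \|f\|^2 .
\end{equation}
Also $\E \Inf_0(F_T f) = \sum_S |S| \rho^{|S|} \|f^{=S}\|^2 \leq \frac{\rho}{1-\rho} \|f\|^2$.
The expectation of Eq.~\eqref{eq:split} is $N_\rho - D_\rho$.
We bound the adjoint of its first term by Eq.~\eqref{eq:otherside} and its second term by Eq.~\eqref{eq:oneside}, using Jensen's inequality.
This gives $\|N_\rho - D_\rho\| \leq (\sqrt{22} + \sqrt{10}) \, \delta \sqrt{\rho/(1-\rho)}$, and $\sqrt{22} + \sqrt{10} < 8$.

\textbf{(e)} Fix $T$, and let $n_i = \sum_{U \subseteq T \cap [i]} \dim A^{i,U}_{(i,k] \setminus T}$.
If $i \notin T$, then $n_i = n_{i-1}$ by Eq.~\eqref{eq:step}.
If $i \in T$, the same conclusion follows from Eq.~\eqref{eq:step} and Claim~\ref{claim:angles}, because $\dim (A_R \cap A_i) + \dim ((A_R + A_i) \ominus A_i) = \dim A_R$.
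Thus $\dim \J_T = n_0 = n_k = \sum_{S \subseteq T} \dim H_S$, and M\"obius inversion finishes the proof.
\end{proof}

\subsection{A lower bound for every decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k = 3m$ and $t = 0.99\gamma$.
In this proof $k$ is fixed, $t$ tends to $0$, and implied constants may depend on $k$.
Let $\mu$ have density $1 + t \sum_{i<j} x_i x_j$ with respect to the uniform distribution.
After any set of coordinates is fixed, two other coordinates have correlation $t + O(t^2)$.
So $\mu$ is a $\gamma$-product.

Let $\eps$ be the maximum in the statement.
We may assume that $\eps \leq k^{3/2} \gamma$.
Let $w_S(x) = \prod_{i \in S} x_i$.
Each $E_T$ is within $O(t)$ of its counterpart for the uniform distribution.
By inclusion-exclusion, $\Pi_S$ is within $O(t)$ of the uniform projection onto $w_S$.
So its range is spanned by a unit vector $\chi_S = w_S + O(t)$.
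Write the matrix with entries $\langle \chi_{S'}, w_S \rangle$ as $I + Y$, with rows indexed by $S'$, so that $Y = O(t)$.
The Gram matrix of the $w_S$ in $L^2(\mu)$ is $I + tG$, where $G_{S',S}$ is $1$ if $|S \triangle S'| = 2$ and $0$ otherwise.
This matrix also equals $(I+Y)^\top (I+Y)$, and so
\begin{equation}\label{eq:firstorder}
Y + Y^\top = tG + O(t^2).
\end{equation}

For $|T| = 2m$, let $v_T$ be the indicator vector of the $m$-subsets of $T$.
Let $u_T$ be the indicator vector of the $m$-sets with exactly one element outside $T$.
The function $\sum_S v_T(S) w_S$ lies in $\J_T$, and for $S' \not\subseteq T$ its inner product with $\chi_{S'}$ is $(Y v_T)_{S'}$.
By the definition of $\eps$,
\[
u_T^\top Y v_T \leq (1 + O(t)) \, \eps \, |u_T| \, |v_T| .
\]
The matrix $\sum_T u_T v_T^\top$ is supported on pairs of $m$-sets and is invariant under permutations of $[k]$.
Any two $m$-sets are exchanged by some permutation, so this matrix is symmetric.
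By Eq.~\eqref{eq:firstorder}, the average of $u_T^\top Y v_T$ over $T$ is therefore $\frac{t}{2} u_T^\top G v_T + O(t^2)$.
Finally, $u_T^\top G v_T = m^2 |v_T|^2$ and $|u_T|^2 = m \binom{2m}{m-1} \leq m |v_T|^2$.
It follows that $\eps \geq \frac12 m^{3/2} t - O(t^2)$, which exceeds $k^{3/2}\gamma/11$ for small $\gamma$.
\end{proof}

\section{Restrictions of functions on high dimensional expanders}

In this section we prove Theorem~\ref{thm:restrict}, which needs no expansion.

\begin{proof}[Proof of Theorem~\ref{thm:restrict}]
The space $L^2(\mu)$ is the orthogonal sum of the spaces $L^2(\mu_y)$, weighted by the probabilities of the values $y$.
For $U' \subseteq [i]$, a function $f$ lies in $\J_{U' \cup (i,k]}$ exactly when every $f_y$ lies in $\J_{U'}(\mu_y)$.
Sums and orthogonal complements of such spaces can be computed separately for each $y$.
So Eq.~\eqref{eq:block} gives
\begin{equation}\label{eq:fibre}
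W_{i,U} = \{ f : f_y \in H_U(\mu_y) \text{ for all } y \}.
\end{equation}
Both sides of the identity are therefore the squared norm of the projection of $f$ onto $W_{i,U}$.

For a product distribution, $\J_T$ is the orthogonal sum of the Efron-Stein spaces indexed by the subsets of $T$.
The lexicographic order extends inclusion, so $H_S$ is the Efron-Stein space of $S$.

For the slice, let $\chi_S$ be the basis vector of~\cite{S11, F16} indexed by $S$, with $\chi_S = 0$ if there is none.
It is orthogonal to all polynomials of degree less than $|S|$.
We show that $H_S = \spn \chi_S$ by induction on $k$.
When $k = 1$, the slice is a single point and there is nothing to prove.
Otherwise, let $U \subseteq [k-1]$.
Rao's identity for the restriction of one coordinate~\cite[Theorem 1.1]{R21} says that every $f$ has projections of equal norm onto two spaces.
One is $\spn(\chi_U, \chi_{U \cup \{k\}})$.
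The other consists of the functions whose restrictions to $x_k = 0$ and $x_k = 1$ are multiples of the vectors $\chi_U$ of the smaller slices.
So these spaces coincide, and by Eq.~\eqref{eq:fibre} and the inductive hypothesis they equal $W_{k-1,U} = H_U \oplus H_{U \cup \{k\}}$.

Now $H_U$ is the projection of $\J_U$ onto $W_{k-1,U}$, and $\J_U$ is orthogonal to $\chi_{U \cup \{k\}}$.
Hence $H_U \subseteq \spn \chi_U$.
If $\chi_U \neq 0$, then $H_U(\mu_y) \neq 0$ for some $y$.
Some function of $x_U$ then has a nonzero projection onto $W_{k-1,U}$, and so $H_U \neq 0$.
Thus $H_U = \spn \chi_U$, and taking complements gives $H_{U \cup \{k\}} = \spn \chi_{U \cup \{k\}}$.
\end{proof}

\section{An invariance principle for high dimensional expanders}

In this section we prove Theorem~\ref{thm:invariance} and Corollary~\ref{cor:mis}.
Throughout, $\mu$ is a $\delta$-expander with $\delta \leq 1/10$.
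When a function depends on a random vector $z$, norms and expectations include the average over $z$.
Claim~\ref{claim:key} remains valid for these norms by Minkowski's inequality.

Note that $p_x(z) = (D_z f)(x)$.
Following Lindeberg's method, we introduce the $z_i$ one at a time.
The Taylor expansion in step $i$ needs the true conditional expectation $P_i$, whereas $D_z$ is built from $Q_i$.
The first claim shows that exchanging the two in all $k$ steps costs only $O(\delta) \Inf_0(f)$ in total.
It relies on the exact commutation of the $Q_i$, which keeps the vector $b(f)$ from growing along the way.

\begin{claim}\label{claim:replace}
Let $z_1, \ldots, z_k$ be independent with $\E z_i^2 \leq 1$, and let $|\psi''| \leq 1$.
Define
\[
f_i = D_{(z_1, \ldots, z_i, 1, \ldots, 1)} f \qquad \text{and} \qquad \widetilde{f}_i = P_i f_{i-1} + z_i (I - P_i) f_{i-1} .
\]
Then $\sum_{i=1}^k |\E \psi(\widetilde{f}_i) - \E \psi(f_i)| \leq C \delta \Inf_0(f)$.
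\end{claim}
\begin{proof}
Let $b = b(f)$.
By orthogonality and independence, $b(f_i) \leq b$ for every $i$.
Fix $i$, and let $\Delta = P_i - Q_i$, $u = (1 - z_i) f_{i-1}$ and $h = \psi'(f_i)$.
Then $\widetilde{f}_i - f_i = \Delta u$ and $b(u) \leq 2b$.
Taylor's theorem and the identity $\Delta = \Delta (I - Q_i) + (I - P_i) \Delta$ give
\begin{align}
|\E \psi(\widetilde{f}_i) - \E \psi(f_i)| &\leq |\langle h, \Delta u \rangle| + \tfrac12 \|\Delta u\|^2 \nonumber \\
&\leq 2 b_i \|\Delta h\| + 2 (Kb)_i \|h - P_i h\| + 2 (Kb)_i^2 . \label{eq:taylor}
\end{align}
Let $a = (I + K) b$.
The function $\psi'$ is $1$-Lipschitz, and $\psi'(P_j f_i)$ lies in the range of $P_j$.
Hence $\|h - P_j h\| \leq \|f_i - P_j f_i\| \leq a_j$ for every $j$.
By Claim~\ref{claim:key}, $b(h) \leq a + K b(h)$.
Since $(I-K)^{-1} = \sum_r K^r$ is nonnegative, $b(h) \leq (I-K)^{-1} a$.
So Eq.~\eqref{eq:taylor} is at most
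\[
2 b_i \big(K (I-K)^{-1} a\big)_i + 2 (Kb)_i a_i + 2 (Kb)_i^2 .
\]
The vectors $a$ and $b$ do not depend on $i$.
Summing over $i$ and using the Cauchy-Schwarz inequality and $\|K\| \leq 3\delta$ gives the bound $C \delta |b|^2$.
\end{proof}

To handle the remainders, let $\phi$ be the even convex function with $\phi(0) = \phi'(0) = 0$ and $\phi''(t) = \min\{|t|, 1\}$.
It satisfies
\[
\tfrac16 \min\{t^2, |t|^3\} \leq \phi(t) \leq \min\{\tfrac12 t^2, \tfrac16 |t|^3\}, \qquad \phi(st) \leq s^3 \phi(t) \quad \text{for } s \geq 1.
\]
Let $\Phi(u) = \E \phi(u)$.
By convexity, if $A \geq \max\{1, \sum_l |\alpha_l|\}$, then
\begin{equation}\label{eq:phi}
\Phi\Big(\sum_l \alpha_l u_l\Big) \leq A^3 \max_l \Phi(u_l), \qquad \text{and also} \qquad \Phi(u + v) \leq 4 \Phi(u) + 2 \|v\|^2 .
\end{equation}
Call a random vector $z$ \emph{admissible} if its coordinates are independent, with $\E z_i^2 = 1$ and $\E |z_i|^3 \leq 2$.
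Each coordinate may be, for instance, a standard Gaussian, a random sign or the constant $1$.
The next claim is a dimension-free form of Bourgain's symmetrization inequality for $\Phi$.

\begin{claim}\label{claim:symm}
There is an absolute constant $0 < \rho_0 \leq 1/2$ such that $\Phi(D_{\rho z} u) \leq 4 \Phi(u) + C \delta \|u\|^2$ for all $u \in L^2(\mu)$, all admissible $z$ and all $0 \leq \rho \leq \rho_0$.
\end{claim}
\begin{proof}
Consider the remainder
\[
r(a,t) = \phi(a+t) - \phi(a) - \phi'(a) t = t^2 \int_0^1 (1-s) \min\{|a + st|, 1\} \, ds .
\]
Let $\omega = \min\{|a| + |t|, 1\}$.
The minimum in the integral lies between $\omega |a + st| / (|a| + |t|)$ and $\omega$.
As $\int_0^1 (1-s) |a + st| \, ds$ is a norm on $\R^2$, there is an absolute $c > 0$ with $c t^2 \omega \leq r(a,t) \leq t^2 \omega$.
Hence, if $\rho_0$ is small enough,
\[
\E_{z_i} r(a, 2\rho z_i t) \leq (4\rho^2 + 16\rho^3) t^2 \omega \leq r(a,t).
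\]

Apply Claim~\ref{claim:replace} to $f = D_{1/2} u$, with the vector $2\rho z$ and with $\psi = \phi$.
Take $a = P_i f_{i-1}$ and $t = (I - P_i) f_{i-1}$ in the last inequality.
The linear terms have mean zero since $P_i t = 0$, and so $\Phi(\widetilde{f}_i) \leq \Phi(f_{i-1})$.
Summing over $i$ gives $\Phi(D_{\rho z} u) \leq \Phi(f) + C \delta \Inf_0(f)$.
Here $\Inf_0(f) \leq \|u\|^2$.
By Theorem~\ref{thm:main}(c) and Eq.~\eqref{eq:phi}, $\Phi(f) \leq 4 \Phi(N_{1/2} u) + C \delta^2 \|u\|^2$.
Finally, $\Phi(N_{1/2} u) \leq \Phi(u)$ by Jensen's inequality.
\end{proof}

We can now prove the invariance principle for functions of low degree, in a form that suits both applications.

\begin{claim}\label{claim:lowdegree}
For all $\eps > 0$ and $d, B \geq 1$ there is an $\eta > 0$ such that the following holds.
Suppose that $\delta \leq \eta$, $\Inf(g) \leq B$ and $\Lambda(g) \leq \eta$.
Let $f = \sum_{|S| \leq d} m_{|S|} g^{=S}$, where $|m_s| \leq B$.
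Let $z$ be admissible with mean zero, and let $\psi''$ be $1$-Lipschitz with $|\psi''| \leq 1$.
Then
\[
|\E \psi(D_z f) - \E \psi(f)| \leq \eps .
\]
If also $|\psi'| \leq 1$, then the function $\Psi(x) = \E_z \psi((D_z f)(x))$ has variance at most $\eps$.
\end{claim}
\begin{proof}
Let $b = b(f)$.
By Theorem~\ref{thm:main}(b), $\Inf_0(g) \leq 3B$ and $|b|^2 \leq 3B^3$.

We first bound $\Phi((I - Q_j) D_{z'} f)$ uniformly over admissible $z'$.
Let $0 < \theta \leq \rho_0$ and $\theta_l = \theta l/d$ for $0 \leq l \leq d$.
Solve the Vandermonde system $\sum_l \alpha_l \theta_l^s = m_s$ for $0 \leq s \leq d$.
The solution has $\sum_l |\alpha_l| \leq A = C_d B \theta^{-d}$, where $C_d \geq 1$ depends only on $d$.
For $s > d$ we have $|\sum_l \alpha_l \theta_l^s| \leq C_d B \theta$.
So with $u_j = (I - Q_j) g$,
\[
\Big\| (I - Q_j) D_{z'} f - \sum_l \alpha_l D_{\theta_l z'} u_j \Big\| \leq C_d B \theta \, \|u_j\| .
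\]
By Eq.~\eqref{eq:phi} and Claim~\ref{claim:symm},
\begin{equation}\label{eq:lambda}
\Phi((I - Q_j) D_{z'} f) \leq \lambda_j, \qquad \text{where } \lambda_j = 4A^3 \big(4 \Phi(u_j) + C \delta \|u_j\|^2\big) + 2 (C_d B \theta)^2 \|u_j\|^2 .
\end{equation}
We have $\sum_j \|u_j\|^2 = \Inf_0(g)$.
By Eq.~\eqref{eq:phi} and Claim~\ref{claim:key}, $\sum_j \Phi(u_j) \leq \Lambda(g) + 18 \delta^2 \Inf_0(g)$.
Thus $\lambda = \sum_j \lambda_j$ can be made as small as we like, by choosing first $\theta$ and then $\eta$.

Next, take $f_i$ and $\widetilde{f}_i$ as in Claim~\ref{claim:replace}.
Let $a = P_i f_{i-1}$ and $w = (I - P_i) f_{i-1}$.
Expand $\psi(f_{i-1}) = \psi(a + w)$ and $\psi(\widetilde{f}_i) = \psi(a + z_i w)$ to second order around $a$.
The linear terms have mean zero, and the quadratic terms have equal means.
The remainder for an increment $t$ is at most $\min\{t^2, |t|^3\} \leq 6 \phi(t)$.
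Therefore
\[
|\E \psi(\widetilde{f}_i) - \E \psi(f_{i-1})| \leq 6 \Phi(w) + 6 \Phi(z_i w) \leq C \Phi(w) \leq C \big(\lambda_i + (Kb)_i^2\big),
\]
where the last step uses Eqs.~\eqref{eq:phi} and~\eqref{eq:lambda} and Claim~\ref{claim:key}.
Summing over $i$ and applying Claim~\ref{claim:replace} gives
\[
|\E \psi(D_z f) - \E \psi(f)| \leq C (\lambda + \delta |b|^2),
\]
which proves the first statement.

For the second statement, write $D_z f = Q_j D_z f + z_j w_j$.
Here $w_j = (I - Q_j) D_{z'} f$, and $z'$ is $z$ with coordinate $j$ set to $1$.
Neither $Q_j D_z f$ nor $w_j$ depends on $z_j$.
For real $a$ and $w$,
\[
|\E_{z_j} \psi(a + z_j w) - \psi(a)|^2 \leq \min\{|w|, w^2\}^2 \leq 6 \phi(w).
\]
So $\Psi$ is within distance $\sqrt{6\lambda_j}$ of $\E_z \psi(Q_j D_z f)$.
This in turn is within distance $(Kb)_j$ of $\E_z \psi(P_j D_z f)$, which lies in the range of $P_j$.
By Eq.~\eqref{eq:poincare} with $T = \emptyset$, we get $\Var \Psi \leq C (\lambda + \delta^2 |b|^2)$.
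\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariance}]
We may assume that $B \geq 1$.
Let $f^{\leq d} = \sum_{|S| \leq d} f^{=S}$.
By Theorem~\ref{thm:main}(b),
\[
\|D_z f - D_z f^{\leq d}\|^2 = \|f - f^{\leq d}\|^2 \leq 3B/d .
\]
As $\psi$ is $1$-Lipschitz, replacing $f$ by $f^{\leq d}$ changes the quantity to be bounded by at most $2\sqrt{3B/d}$.
Choose $d$ to make this at most $\eps/2$.
Then apply both parts of Claim~\ref{claim:lowdegree} with $g = f$ and $m_s = 1$, and with an error $\eps'$ such that $\eps' + \sqrt{\eps'} \leq \eps/2$.
\end{proof}

For $q : \R^k \to \R$, let $\Stab_\rho(q) = \E[q(z) q(z')]$, where $z$ and $z'$ are $\rho$-correlated standard Gaussian vectors.
Borell's theorem~\cite{B85, MOO10} states that $\Stab_\rho(q) \leq \Gamma_\rho(\E q)$ for every measurable $q : \R^k \to [0,1]$.

\begin{proof}[Proof of Corollary~\ref{cor:mis}]
Let $0 < \kappa < 1$.
Choose $0 < \sigma < 1$ with $\rho^s (1 - \sigma^{2s}) \leq \kappa$ for all $s \geq 0$, and then choose $d \geq 1$ with $\sigma^d \leq \kappa$.
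Let $g = N_{1/2} f$ and $h = \sum_{|S| \leq d} (2\sigma)^{|S|} g^{=S}$.
By convexity and Eq.~\eqref{eq:smooth}, $\Inf(g) \leq 2$.
If $\eta$ is small enough, Theorem~\ref{thm:main}(c) shows that $h$ is within distance $2\kappa$ of both $D_\sigma f$ and $N_\sigma f$, and that
\[
\langle f, N_\rho f \rangle \leq \langle h, D_\rho h \rangle + C\kappa .
\]
Let $z$ be Gaussian, and let $p_x(z) = (D_z h)(x)$.
Every $p_x$ has mean $h^{=\emptyset} = \E f$, and $\E_x \Stab_\rho(p_x) = \langle h, D_\rho h \rangle$.

Let $\psi(t) = \phi(\dist(t, [0,1]))$.
Since $N_\sigma f$ takes values in $[0,1]$, we have $\E \psi(h) \leq 2\kappa^2$.
By Claim~\ref{claim:lowdegree} with $B = 2^d$, we have $\E \psi(D_z h) \leq 3\kappa^2$ for small $\eta$.
Let $q_x$ be $p_x$ truncated to $[0,1]$.
The inequality $t^2 \leq \kappa^2 + 6\phi(t)/\kappa$ gives $\E_{x,z} (p_x - q_x)^2 \leq 19\kappa$.
By the Cauchy-Schwarz inequality, Borell's theorem and the fact that $\Gamma_\rho$ is $2$-Lipschitz,
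\[
\E_x \Stab_\rho(p_x) \leq \E_x \Gamma_\rho(\E_z q_x) + C\sqrt{\kappa} \leq \Gamma_\rho(\E f) + C\sqrt{\kappa} .
\]
Taking $\kappa$ small in terms of $\eps$ completes the proof.
\end{proof}

\section{A Goldreich-Levin Theorem for high dimensional expanders}

In this section we prove Theorem~\ref{thm:gl}.
As in~\cite{R21}, we use the tree search of Kushilevitz and Mansour~\cite{KM93}.
For $U \subseteq [i]$, let $w_i(U) = \sum_{T \subseteq (i,k]} \|f^{=U \cup T}\|^2$.

\begin{algorithm}[H]
\SetAlgoLined
$\mathcal{L}_0 \gets \{\emptyset\}$

\For{$i \gets 1$ \KwTo $k$}{
Estimate $w_i(U)$ to within $\tau^2/4$, for each $U \subseteq [i]$ with $|U| \leq d$ and $U \setminus \{i\} \in \mathcal{L}_{i-1}$

Let $\mathcal{L}_i$ consist of those $U$ whose estimate is at least $\tau^2/2$
}
Output $\mathcal{L}_k$
\caption{Goldreich-Levin for high dimensional expanders}
\end{algorithm}

Suppose that all of the estimates are accurate.
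Then every $U \in \mathcal{L}_i$ has $w_i(U) \geq \tau^2/4$.
Since $\sum_U w_i(U) = \|f\|^2 \leq 1$, each list has at most $4/\tau^2$ sets, and at most $8k/\tau^2$ estimates are made.
We have $w_k(S) = \|f^{=S}\|^2$ and $w_i(S \cap [i]) \geq \|f^{=S}\|^2$ for all $i$, so the output has both required properties.
The theorem thus follows from the next claim and a union bound.

\begin{claim}
Under the hypotheses of Theorem~\ref{thm:gl}, if $|U| \leq d$, then $w_i(U)$ can be estimated to within $\tau^2/4$, with failure probability at most $\xi$, from $O(d \, 4^d \tau^{-4} \log(2/\xi))$ queries and samples.
\end{claim}
\begin{proof}
By Theorem~\ref{thm:restrict}, $w_i(U) = \E_y \|(f_y)^{=U}\|^2$.
Each $\mu_y$ is a $\delta$-expander, because both conditions in Eq.~\eqref{eq:expander} pass to links.
In $L^2(\mu_y)$, the projection onto $H_U$ is $F_U \prod_{j \in U} (I - F_{U \setminus \{j\}})$.
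We compare it with
\[
O_y = E_U \prod_{j \in U} (I - E_{U \setminus \{j\}}),
\]
where the product is taken in increasing order of $j$.
All factors are contractions, and all index sets have size at most $d$.
By Theorem~\ref{thm:main}(d), the two operators differ in norm by at most $5 (d+1) \sqrt{d} \, \delta \leq \tau^2/8$.
So it is enough to estimate $\E_y \langle f_y, O_y f_y \rangle$ to within $\tau^2/8$.

Sample $x \sim \mu$ and a uniformly random $R \subseteq U$.
Starting from $x$, resample the face conditioned on its coordinates in $U \cup (i,k]$.
Then, for each $j \in R$ in increasing order, resample the current face conditioned on its coordinates in $(U \setminus \{j\}) \cup (i,k]$.
Let $x'$ be the final face.
Expanding the product in $O_y$ shows that $2^{|U|} (-1)^{|R|} f(x) f(x')$ has mean $\E_y \langle f_y, O_y f_y \rangle$.
This random variable is bounded by $2^d$ in absolute value, and the claim follows from Hoeffding's inequality.
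\end{proof}

\end{document}
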